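# A Short Proof of the No-Regret Guarantees for Time-Varying Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

When the payoff matrix of a repeated zero-sum game drifts, one would like a single learning rule to do well by several standards at once. Zhang, Zhao, Luo and Zhou (2022) proved that one parameter-free algorithm can control individual regret, dynamic Nash equilibrium (NE) regret and duality gap, at rates that adapt to the drift. We give a short, self-contained proof of this result. It uses one layer of multiplicative weights and three elementary lemmas, and it replaces their two duality-gap bounds by a single stronger one. The main step is to treat the best response to the previous loss as one more action. A gradient correction of Yu and Zhao (2026) makes the instability of this action harmless. Our game argument also gives a short proof of all three theorems for the original two-layer algorithm.

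## 1 Introduction

Two learners who repeatedly play a fixed zero-sum game can do far better than worst-case regret bounds suggest. If each moves slowly, the losses of the other become predictable (Rakhlin and Sridharan, 2013; Syrgkanis et al., 2015).

Zhang et al. (2022) extended this phenomenon to games that change in every round. Their main result (Theorems 4, 6 and 8 there) is that one algorithm, with no knowledge of how the games change, attains the three bounds in Table 1. The algorithm has base-learners, dummy learners, and a meta-algorithm with correction terms and a self-tuned learning rate. Its analysis needs a general theorem on optimistic mirror descent, six key lemmas, and two long arguments for the duality gap.

We prove the result with a single-layer algorithm. The complete proof is in Sections 5.2 and 5.3, and it uses only the minimax theorem and elementary inequalities. Because the original theorems are stated for a particular algorithm, Appendix A also proves them for that algorithm. The main proof does not depend on the appendix.

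**Table 1.** Bounds when both players follow the algorithm, up to $\tilde O(1)$ factors. The measures $P_T,V_T,W_T$ are defined in Section 3, and $Q_T=V_T+\min\{P_T,W_T\}$. Both algorithms also have $\tilde O(\sqrt T)$ regret against any opponent.

| Measure | Zhang et al. (2022) | Algorithm 1 of this paper |
|---|---|---|
| Individual regret | $\sqrt{1+Q_T}$ | the same (Theorem 1) |
| Dynamic NE-regret | $\min\{\sqrt{(1+V_T)(1+P_T)}+P_T,\ 1+W_T\}$ | the same (Theorem 2) |
| Duality gap | $\min\{T^{3/4}(1+Q_T)^{1/4},\ T^{1/2}(1+Q_T^{3/2}+P_TQ_T)^{1/2}\}$ | $\sqrt{T(1+Q_T)}$ (Theorem 3) |

**Techniques.** The duality gap is the hardest part of the original proof. Yet there is an obvious strategy with small gap on slowly changing losses: play a best response to the previous loss. The obstacle is that this response can jump between vertices under an arbitrarily small change of the loss, while the original correction terms charge every base-learner for its own movement.

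We instead add the player's displacement $x_t-x_{t-1}$ to the loss vector, and account for this correction in two ways. Against a slow comparator, it produces the negative movement term that stabilizes the play. Against the best response, it costs only the player's own movement, however often the response jumps. One regret inequality therefore serves all three measures.

**Related Work.** Drifting zero-sum games were studied earlier by Jadbabaie et al. (2015) and Cardoso et al. (2019). From Zhang et al. (2022) we keep the idea of proving stability by adding the players' dynamic regrets against equilibria. Anagnostides et al. (2023) applied that idea to optimistic gradient descent with a constant step size. Their bound already implies the rate $\sqrt{T(1+Q_T)}$ for the duality gap alone, but a constant step size does not protect against an arbitrary opponent. To our knowledge, this rate has not previously been obtained together with the other guarantees.

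The gradient correction and its negative movement term are due to Yu and Zhao (2026, Proposition 1 and Theorem 1), who use them to simplify the two-layer dynamic regret analysis of Zhao et al. (2024). The first half of our Lemma 2 is their argument. The greedy strategy of minimizing the previous loss is analyzed by Zhao and Zhang (2021).

Our weight update combines Prod (Cesa-Bianchi et al., 2007), its optimistic version (Wei et al., 2016), multi-scale weights (Bubeck et al., 2017; Chen et al., 2021), and fixed share (Herbster and Warmuth, 1998; Cesa-Bianchi et al., 2012). Chen et al. also remark that two layers can be flattened by copying each expert once per step size. Our contribution is the duality-gap argument and an assembly of these ideas that can be verified from scratch in a few lines. None of the results just cited is used without proof.

**Organization.** Sections 2 and 3 fix the model and the measures. Section 4 gives the algorithm, Section 5 states and proves its guarantees, and Section 6 concludes.

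## 2 Problem Setup and Notations

Fix a horizon $T\ge2$, and let $\Delta_k$ be the probability simplex in $\mathbb R^k$. In round $t$ the players choose $x_t\in\Delta_m$ and $y_t\in\Delta_n$. The $x$-player then pays $x_t^\top A_ty_t$ to the $y$-player, where $A_t\in[-1,1]^{m\times n}$. Each player knows $T$ and sees only her own loss vector, which is $A_ty_t$ for the $x$-player and $-A_t^\top x_t$ for the $y$-player. Our inequalities hold for every realized sequence, so the matrices may be chosen adaptively.

By the minimax theorem, $A_t$ has a value $\nu_t$, and its Nash equilibria $(x_t^*,y_t^*)$ satisfy
$$x_t^{*\top}A_ty\le\nu_t\le x^\top A_ty_t^*\qquad\text{for all }x\in\Delta_m,\ y\in\Delta_n.$$

**Notations.** For a matrix, $\|A\|_\infty=\max_{i,j}|A_{ij}|$. As in Zhang et al. (2022), $\tilde O(\cdot)$ hides factors polynomial in $m$, $n$ and $\log T$. We write $a\lesssim b$ for $a\le\tilde O(1)\,b$. The path-length of a sequence $u=(u_1,\dots,u_T)$ is $P^u=\sum_{t=2}^T\|u_t-u_{t-1}\|_1$.

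Let $g_t\in[-1,1]^m$ be the loss vector of the $x$-player, and set $g_0=0$ and $x_0=x_1$. Her dynamic regret, loss variation and movement are
$$R^x(u)=\sum_{t=1}^T\langle g_t,x_t-u_t\rangle,\qquad G^x=\sum_{t=1}^T\|g_t-g_{t-1}\|_\infty^2,\qquad S^x=\sum_{t=1}^T\|x_t-x_{t-1}\|_2^2.$$
Note that $G^x\le4T$ and $S^x\le2T$. A superscript $y$ denotes the corresponding quantity for the $y$-player.

## 3 What Has to Be Bounded?

All the measures in this section are those of Zhang et al. (2022).

### 3.1 Performance Measures

**① Individual Regret.** $\mathrm{Reg}_T^x$ is the maximum of $R^x(u)$ over constant sequences $u$, and $\mathrm{Reg}_T^y$ is defined likewise.

**② Duality Gap.** Writing $\mathrm{Gap}^x=\sum_t\max_{u\in\Delta_m}\langle g_t,x_t-u\rangle$, we have
$$\text{Dual-Gap}_T=\sum_{t=1}^T\Big(\max_y x_t^\top A_ty-\min_x x^\top A_ty_t\Big)=\mathrm{Gap}^x+\mathrm{Gap}^y.$$

**③ Dynamic NE-Regret.** This is $\text{DynNE-Reg}_T=|Z|$, where $Z=\sum_t(x_t^\top A_ty_t-\nu_t)$.

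### 3.2 Non-stationarity Measures

Let $P_T$ be the minimum of $P^{x^*}+P^{y^*}$ over all sequences of equilibria $(x_t^*,y_t^*)$. With $\bar A=\frac1T\sum_tA_t$, let
$$V_T=\sum_{t=2}^T\|A_t-A_{t-1}\|_\infty^2,\qquad W_T=\sum_{t=1}^T\|A_t-\bar A\|_\infty,\qquad Q_T=V_T+\min\{P_T,W_T\}.$$
Since $\|A_t-A_{t-1}\|_\infty^2\le2\|A_t-A_{t-1}\|_\infty$, the triangle inequality gives $V_T\le4W_T$. Also $Q_T\le6T$.

## 4 Proposed Algorithm

We describe the $x$-player. The $y$-player applies the same rule to her own losses, with $n$ in place of $m$.

The DRVU property of Zhang et al. (2022), recalled in Appendix A, bounds dynamic regret for one step size. We aim for a version that holds for all step sizes at once.

**Definition 1 (Uniform DRVU).** A learner is *uniformly DRVU* if, on every loss sequence in $[-1,1]^m$, there is a number $M^x\ge0$, called the *margin*, such that $S^x\lesssim M^x$ and
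$$R^x(u)+M^x\lesssim\frac{1+P^u}{\eta}+\eta G^x\qquad\text{for all }u_1,\dots,u_T\in\Delta_m\text{ and }\eta\in(0,1].\tag{1}$$

It suffices to check (1) on a pool of step sizes that approximates every $\eta\in[T^{-1/2},1]$ within a factor $\tilde O(1)$. Indeed, changing $\eta$ by some factor changes the right side by at most that factor. Moreover, since $G^x\le4T$, the right side at $T^{-1/2}$ is at most five times its value at any smaller $\eta$.

### 4.1 Experts

We use the pool $\mathcal H=\{2^{-k}/8:\ k=0,1,\dots,\lfloor\frac12\log_2T\rfloor\}$. An *expert* is a pair $(i,\eta)\in\{0,1,\dots,m\}\times\mathcal H$. In round $t$ it recommends
$$b_{t,i}=e_i\quad\text{if }i\ge1,\qquad b_{t,0}\in\operatorname*{argmin}_{x\in\Delta_m}\langle g_{t-1},x\rangle\quad\text{if }i=0.$$

### 4.2 Weights

Every weight is kept at or above the floor $\delta=1/(16(m+1)T^2)$. Since $\sum_{\eta\in\mathcal H}1/\eta\le16\sqrt T$, this choice ensures $T\delta\sum_{i,\eta}1/\eta\le1$.

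> **Algorithm 1.** Set $w_1(i,\eta)=\delta$ for every expert. For $t=1,\dots,T$:
>
> 1. Choose $\mu_t\in\mathbb R$ so that the following numbers sum to one:
> $$p_t(i,\eta)=w_t(i,\eta)\exp\big(\eta\mu_t-\eta\langle g_{t-1},b_{t,i}\rangle\big).\tag{2}$$
> 2. Play $x_t=\sum_{i,\eta}p_t(i,\eta)\,b_{t,i}$ and observe $g_t$.
> 3. Set $\ell_t=g_t+x_t-x_{t-1}$ and $d_t=\ell_t-g_{t-1}$, and update
> $$w_{t+1}(i,\eta)=p_t(i,\eta)\big(1-\eta\langle d_t,b_{t,i}\rangle\big)+\delta.\tag{3}$$

We have $\|d_t\|_\infty\le3$ and $\eta\le1/8$, so all weights $w_t(i,\eta)$ lie in $[\delta,2]$. The sum in step 1 increases continuously from $0$ to $\infty$ with $\mu_t$, so $\mu_t$ exists and is unique.

## 5 Theoretical Guarantees and Analysis

### 5.1 Performance Guarantees

**Theorem 1 (Individual Regret).** *A player who runs Algorithm 1 has individual regret $\tilde O(\sqrt T)$ against any opponent. If both players run it, then*
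$$\max\{\mathrm{Reg}_T^x,\mathrm{Reg}_T^y\}=\tilde O\big(\sqrt{1+Q_T}\big).$$

**Theorem 2 (Dynamic NE-Regret).** *If both players run Algorithm 1, then*
$$\text{DynNE-Reg}_T=\tilde O\Big(\min\big\{\sqrt{(1+V_T)(1+P_T)}+P_T,\ 1+W_T\big\}\Big).$$

**Theorem 3 (Duality Gap).** *If both players run Algorithm 1, then*
$$\text{Dual-Gap}_T=\tilde O\big(\sqrt{T(1+Q_T)}\big).$$

Theorem 3 implies both earlier duality-gap bounds in Table 1, because $1+Q_T\le7T$ and $1+Q_T\le2(1+Q_T^{3/2})$. For $Q_T=\sqrt T$, it improves $T^{7/8}$ to $T^{3/4}$. For a fixed game, the three theorems give $\tilde O(1)$, $\tilde O(1)$ and $\tilde O(\sqrt T)$.

The next theorem, proved in Appendix A, covers the original algorithm. It contains the original statements and removes the term $P_TQ_T$.

**Theorem 4 (Two-Layer Algorithm).** *Theorems 1 and 2 also hold for the algorithm of Zhang et al. (2022), with any DRVU base-learners whose parameters are $\tilde\Theta(1)$. If both players run that algorithm, then*
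$$\text{Dual-Gap}_T=\tilde O\Big(\min\big\{T^{3/4}(1+Q_T)^{1/4},\ T^{1/2}(1+Q_T)^{3/4}\big\}\Big).$$

### 5.2 Key Lemmas

We will use summation by parts twice. If $q_1,\dots,q_T$ are probability vectors and $\phi_1,\dots,\phi_{T+1}$ have entries in $[0,c]$, then
$$\sum_{t=1}^T\langle q_t,\phi_{t+1}-\phi_t\rangle=\langle q_T,\phi_{T+1}\rangle-\langle q_1,\phi_1\rangle+\sum_{t=2}^T\langle q_{t-1}-q_t,\phi_t\rangle\le c(1+P^q).\tag{4}$$

The first two lemmas concern one player facing arbitrary losses. Put $\Lambda=\ln(2/\delta)$.

**Lemma 1 (Regret to the experts).** *For every $\eta\in\mathcal H$ and all distributions $q_1,\dots,q_T$ on $\{0,\dots,m\}$, Algorithm 1 satisfies*
$$\sum_{t=1}^T\Big\langle\ell_t,\ x_t-\sum_iq_{t,i}b_{t,i}\Big\rangle\le1+\frac{\Lambda(1+P^q)}{\eta}+2\eta(G^x+S^x).$$

*Proof.* We compare both the player's loss and the comparator's loss with the normalizer $\mu_t$.

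For every expert, (2) and $e^z\ge1+z$ give $w_t(i,\eta)\ge p_t(i,\eta)\big(1+\eta\langle g_{t-1},b_{t,i}\rangle-\eta\mu_t\big)$. Subtracting (3) and dividing by $\eta$,
$$p_t(i,\eta)\big(\langle\ell_t,b_{t,i}\rangle-\mu_t\big)\le\frac{w_t(i,\eta)-w_{t+1}(i,\eta)+\delta}{\eta}.$$
Sum over all experts and rounds. Since $w_1=\delta\le w_{T+1}$,
$$\sum_t\big(\langle\ell_t,x_t\rangle-\mu_t\big)\le T\delta\sum_{i,\eta}\frac1\eta\le1.\tag{5}$$

Now fix $\eta$ and put $\phi_{t,i}=\ln(w_t(i,\eta)/\delta)\in[0,\Lambda]$. Drop $\delta$ from (3), substitute (2), and take logarithms. Since $\ln(1-z)\ge-z-z^2$ for $|z|\le\frac12$,
$$\mu_t-\langle\ell_t,b_{t,i}\rangle\le\frac{\phi_{t+1,i}-\phi_{t,i}}{\eta}+\eta\|d_t\|_\infty^2.$$
Multiply by $q_{t,i}$, sum over $i$ and $t$, apply (4), and add (5). The claim follows because $\sum_t\|d_t\|_\infty^2\le2(G^x+S^x)$. ∎

**Lemma 2 (Removing the correction).** *Algorithm 1 is uniformly DRVU with margin $S^x/4$, and it satisfies $\mathrm{Gap}^x\lesssim1+\sqrt{T(G^x+S^x)}$.*

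*Proof.* By the definition of $\ell_t$,
$$R^x(u)=\sum_t\langle\ell_t,x_t-u_t\rangle+\sum_t\langle x_t-x_{t-1},u_t\rangle-\sum_t\langle x_t-x_{t-1},x_t\rangle.$$
Lemma 1 with $q_t=(0,u_t)$ bounds the first sum. The second is at most $1+P^u$, by (4) with $\phi_t=x_{t-1}$. The third equals $\frac12(S^x+\|x_T\|_2^2-\|x_0\|_2^2)$, which is at least $\frac12(S^x-1)$. Since $2\eta\le\frac14$, every $\eta\in\mathcal H$ satisfies
$$R^x(u)+\frac{S^x}4\le\frac52+P^u+\frac{\Lambda(1+P^u)}\eta+2\eta G^x.$$
This is (1) on the pool $\mathcal H$, which suffices.

For the gap, write $b=b_{t,0}$ and let $u\in\Delta_m$. Since $\langle g_{t-1},b-u\rangle\le0$,
$$\begin{aligned}\langle g_t,x_t-u\rangle&\le\langle\ell_t,x_t-b\rangle-\langle x_t-x_{t-1},x_t-b\rangle+\langle g_t-g_{t-1},b-u\rangle\\&\le\langle\ell_t,x_t-b\rangle+2\|x_t-x_{t-1}\|_2+2\|g_t-g_{t-1}\|_\infty.\end{aligned}$$
Maximize over $u$ and sum over $t$. For the first term, use Lemma 1 with $\eta=1/8$ and every $q_t$ concentrated on $i=0$. Here $P^q=0$, however often $b_{t,0}$ changes. For the other two terms, use Cauchy–Schwarz. This gives
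$$\mathrm{Gap}^x\le1+8\Lambda+\tfrac14(G^x+S^x)+2\sqrt{2T(G^x+S^x)},$$
and $G^x+S^x\le6T$ finishes the proof. ∎

The game enters through two choices of comparator sequences $(u,v)$, each with an error term $\rho$.

- **(a)** Take equilibria of the matrices $A_t$ that attain $P_T$. Then $P^u+P^v=P_T$, and we set $\rho=0$.
- **(b)** Take one equilibrium of $\bar A$ in every round. Then $P^u=P^v=0$, and we set $\rho=2W_T$.

In both cases $\sum_t(u_t^\top A_ty_t-\nu_t)\le\rho$ and $\sum_t(\nu_t-x_t^\top A_tv_t)\le\rho$. For (a), this is the equilibrium property. For (b), apply that property to $\bar A$, and note that replacing $\bar A$ by $A_t$ changes every payoff, and hence the value, by at most $\|A_t-\bar A\|_\infty$. These two inequalities can be rewritten as
$$Z\le R^x(u)+\rho,\qquad -Z\le R^y(v)+\rho.\tag{6}$$

**Lemma 3 (Stability).** *If both players are uniformly DRVU, then $M^x,M^y,S^x,S^y,G^x,G^y$ are all $\tilde O(1+Q_T)$.*

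*Proof.* Let $M=M^x+M^y$ and $G=G^x+G^y$. By (6), $R^x(u)+R^y(v)\ge-2\rho$. Add (1) for the two players, using (a) if $P_T\le W_T$ and (b) otherwise. For some $1\le C_1=\tilde O(1)$ and all $\eta\in(0,1]$, we get
$$M\le C_1\Big(\frac{1+\min\{P_T,W_T\}}\eta+\eta G\Big).$$
For $t\ge2$ we have $\|A_ty_t-A_{t-1}y_{t-1}\|_\infty\le\|A_t-A_{t-1}\|_\infty+\|y_t-y_{t-1}\|_1$. Hence $G^x\le1+2V_T+2nS^y$, and symmetrically for $G^y$. Since $S^x+S^y\lesssim M$, some $1\le C_2=\tilde O(1)$ satisfies
$$G\le C_2(1+V_T+M).$$
Substitute this into the bound on $M$, take $\eta=1/(2C_1C_2)$, and move $M/2$ to the left side. This gives $M\lesssim1+Q_T$, and the bounds on $S^x$, $S^y$ and $G$ follow. ∎

### 5.3 Proofs of the Guarantees

Suppose that both players are uniformly DRVU, as they are under Algorithm 1 by Lemma 2. Then (1) and Lemma 3 give, for every $u$ and every $\eta\in(0,1]$,
$$R^x(u)\lesssim\frac{1+P^u}\eta+\eta(1+Q_T),\tag{7}$$
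and likewise for the $y$-player.

*Proof of Theorem 1.* Let $u$ be constant. Against an arbitrary opponent, use (1) with $\eta=T^{-1/2}$ and $G^x\le4T$. When both players follow the algorithm, use (7) with $\eta=(1+Q_T)^{-1/2}$. ∎

*Proof of Theorem 2.* By (6), $|Z|\le\max\{R^x(u),R^y(v)\}+\rho$. For choice (a), use (7) with $Q_T\le V_T+P_T$ and $\eta=\sqrt{(1+P_T)/(1+V_T+P_T)}$ to obtain
$$|Z|\lesssim\sqrt{(1+P_T)(1+V_T+P_T)}\lesssim\sqrt{(1+V_T)(1+P_T)}+P_T.$$
For choice (b), use (7) with $\eta=1$ to obtain $|Z|\lesssim1+Q_T+W_T\le1+6W_T$. ∎

*Proof of Theorem 3.* By Lemmas 2 and 3, both $\mathrm{Gap}^x$ and $\mathrm{Gap}^y$ are $\tilde O(\sqrt{T(1+Q_T)})$. ∎

## 6 Discussions and Future Directions

The first two guarantees hold for any pair of uniformly DRVU learners, even if the players use different algorithms. The third needs one further ingredient, the best-response expert.

We do not address lower bounds, so the optimality of these rates remains open here. Algorithm 1 also relies on the finite action set, and its Euclidean correction introduces polynomial factors in $m$ and $n$, as the original statements allow. It would be interesting to find an equally short proof with only logarithmic dependence on the size of the game.

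## Appendix A: Proof of Theorem 4 (Two-Layer Algorithm)

### A.1 The Algorithm

We recall the algorithm of Zhang et al. (2022). Fix any $L$ with $4\le L=\tilde O(1)$, which includes their choice. Let $N=\lfloor\frac12\log_2T\rfloor+1$ and $k=N+m$.

For $i\le N$, base-learner $i$ has step size $\eta_i=2^{i-1}/(L\sqrt T)\le1/L$. By hypothesis, its decisions $x_{t,i}\in\Delta_m$ satisfy the DRVU property with parameters $\alpha,\beta,\gamma=\tilde\Theta(1)$. That is, for all $u$,
$$\sum_{t=1}^T\langle g_t,x_{t,i}-u_t\rangle\le\frac{\alpha(1+P^u)}{\eta_i}+\beta\eta_iG^x-\frac\gamma{\eta_i}\sum_{t=2}^T\|x_{t,i}-x_{t-1,i}\|_1^2.\tag{8}$$
The other $m$ learners are dummies, with $x_{t,N+j}=e_j$.

Let $X_t$ be the matrix with columns $x_{t,i}$. With $\lambda=\gamma L/2$, the correction terms are $c_1=0$ and $c_{t,i}=\lambda\|x_{t,i}-x_{t-1,i}\|_1^2$ for $t\ge2$. Put $a_t=\|g_t-g_{t-1}\|_\infty$ and $\varepsilon_t=(L^2+\sum_{r=2}^{t-1}a_r^2)^{-1/2}$. Starting from the uniform distribution $\hat p_1$, the algorithm plays $x_t=X_tp_t$, where
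$$\begin{aligned}p_t&=\operatorname*{argmin}_{p\in\Delta_k}\ \varepsilon_t\langle p,X_t^\top g_{t-1}+c_t\rangle+\|p-\hat p_t\|_2^2,\\ \hat p_{t+1}&=\operatorname*{argmin}_{p\in\Delta_k}\ \varepsilon_t\langle p,X_t^\top g_t+c_t\rangle+\|p-\hat p_t\|_2^2.\end{aligned}$$

### A.2 Individual Regret and Dynamic NE-Regret

The proofs of Theorems 1 and 2 use only Definition 1, so it suffices to verify that definition. The cancellation of the correction terms below follows the original design.

**One step.** As in Rakhlin and Sridharan (2013), the two first-order optimality conditions give, for every $i\le k$,
$$\begin{aligned}\varepsilon_t\langle X_t^\top g_{t-1}+c_t,\,p_t-\hat p_{t+1}\rangle&\le\|\hat p_{t+1}-\hat p_t\|_2^2-s_t^2,\\ \varepsilon_t\langle X_t^\top g_t+c_t,\,\hat p_{t+1}-e_i\rangle&\le D_{t,i}-D_{t+1,i}-\|\hat p_{t+1}-\hat p_t\|_2^2,\end{aligned}$$
where $s_t=(\|p_t-\hat p_t\|_2^2+\|p_t-\hat p_{t+1}\|_2^2)^{1/2}$ and $D_{t,i}=\|e_i-\hat p_t\|_2^2\le2$. Add them and use $\langle X_t^\top(g_t-g_{t-1}),p_t-\hat p_{t+1}\rangle\le\sqrt k\,a_ts_t$ to get
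$$\langle g_t,x_t-x_{t,i}\rangle+\langle c_t,p_t\rangle-c_{t,i}\le\sqrt k\,a_ts_t+\frac{D_{t,i}-D_{t+1,i}-s_t^2}{\varepsilon_t}.\tag{9}$$

**The margin.** Set $M^x=\sum_t\big(\langle c_t,p_t\rangle+s_t^2/(2\varepsilon_t)\big)$. For $t\ge2$,
$$\|x_t-x_{t-1}\|_1\le\sum_ip_{t,i}\|x_{t,i}-x_{t-1,i}\|_1+\|p_t-p_{t-1}\|_1\le\sqrt{\langle c_t,p_t\rangle/\lambda}+\sqrt k\,(s_t+s_{t-1}).$$
Squaring and summing gives $S^x\lesssim M^x$.

**Inequality (1).** Fix $i\le N$ and sum (9) over $t$, using $\sqrt k\,a_ts_t\le k\varepsilon_ta_t^2/2+s_t^2/(2\varepsilon_t)$. Let $G_t=\sum_{r\le t}a_r^2$. Since $L\ge4$, we have $\varepsilon_t^{-2}\ge G_t$, and so $\varepsilon_ta_t^2\le2(\sqrt{G_t}-\sqrt{G_{t-1}})$. Since $1/\varepsilon_t$ is nondecreasing, the terms $(D_{t,i}-D_{t+1,i})/\varepsilon_t$ sum to at most $2/\varepsilon_T\le2(L+\sqrt{G^x})$. Therefore
$$\sum_t\langle g_t,x_t-x_{t,i}\rangle+M^x\le\sum_tc_{t,i}+2L+(k+2)\sqrt{G^x}.$$
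Add (8). Its negative term cancels $\sum_tc_{t,i}$, because $\lambda\le\gamma/\eta_i$. Since $L\le1/\eta_i$ and $\sqrt{G^x}\le1/\eta_i+\eta_iG^x$, we obtain (1) on the pool $\{\eta_1,\dots,\eta_N\}$. This pool approximates $[T^{-1/2},1]$ within a factor $2L$, so the algorithm is uniformly DRVU.

### A.3 Duality Gap

Lemma 3 now gives $M^x,G^x\lesssim1+Q_T$. By symmetry, it suffices to bound $\mathrm{Gap}^x$.

**The $T^{1/2}(1+Q_T)^{3/4}$ bound.** In each round, apply (9) to a dummy learner whose action minimizes $\langle g_t,\cdot\rangle$. Then $c_{t,i}=0$, so the left side is at least $\max_u\langle g_t,x_t-u\rangle$. On the right side, $a_t\le2$ and $D_{t,i}-D_{t+1,i}\le2\sqrt2\,\|\hat p_t-\hat p_{t+1}\|_2\le4s_t$. Hence
$$\mathrm{Gap}^x\lesssim\sum_t\frac{s_t}{\varepsilon_t}\le\Big(\sum_t\frac1{\varepsilon_t}\Big)^{1/2}\Big(\sum_t\frac{s_t^2}{\varepsilon_t}\Big)^{1/2}\le\sqrt{2T\big(L+\sqrt{G^x}\big)M^x}\lesssim T^{1/2}(1+Q_T)^{3/4}.$$

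**The $T^{3/4}(1+Q_T)^{1/4}$ bound.** We compare with a smoothed best response, in the spirit of Nesterov (2005). For $\tau>0$, let $u_t$ minimize $\langle g_t,u\rangle+\frac\tau2\|u\|_2^2$ over $\Delta_m$. Then $\mathrm{Gap}^x\le R^x(u)+\tau T/2$. The point $u_t$ is the Euclidean projection of $-g_t/\tau$ onto $\Delta_m$. Projections are nonexpansive, so $P^u\le m\sum_ta_t/\tau\le m\sqrt{TG^x}/\tau$. Now (7) with $\eta=1$ gives
$$\mathrm{Gap}^x\lesssim1+Q_T+\frac{\sqrt{T(1+Q_T)}}{\tau}+\tau T.$$
Taking $\tau=((1+Q_T)/T)^{1/4}$ and using $1+Q_T\le7T$ completes the proof. ∎
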